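\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\cost}{cost}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{S_{\mathrm{clean}}}

\title{Robust Low-Rank Approximation without a Norm Gap:\\ The Sharp Trade-Off between Rank and Discarded Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study low-rank approximation of a matrix
\[
A=B+N\in\R^{m\times n},
\]
where $B$ is close to rank $k$ and the rows of $N$ are small, apart from $z$ arbitrary rows. Tiruvan (2025) treated the case in which every corrupted row is much longer than every clean row. We need no such assumption. For an arbitrary input, a deterministic polynomial-time algorithm discards $s$ rows and fits the rest with rank $r$. Its error is no larger than that of the best rank-$k$ fit with $z$ rows discarded, provided that
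\[
\frac{k}{r+1}+\frac{z}{s}<1 .
\]

\noindent\textbf{No Loss in the Error:} Rank $(1+1/\varepsilon)k$ suffices with $\lceil(1+\varepsilon)z\rceil$ discarded rows. The previous bound, due to Bhaskara and Kumar, was rank $O(k\varepsilon^{-6}(\log(m/z)+1/\varepsilon))$, with a factor $1+\varepsilon$ in the error. Rank exactly $k$ suffices with $(k+1)z+1$ discarded rows.

\medskip
\noindent\textbf{One-Pass Detection:} At the price of a factor $1+\varepsilon$ in the error, the rows to discard can be found from a Johnson--Lindenstrauss sketch alone.

\medskip
\noindent\textbf{Matching Hardness:} The algorithm succeeds with rank $c_1k$ and $\lceil c_2z\rceil$ discarded rows whenever $1/c_1+1/c_2\le1$. Under the Small Set Expansion Hypothesis, for every other pair of constants $c_1,c_2\ge1$ it is NP-hard to achieve any finite approximation factor.
\end{abstract}

\section{Introduction}

One corrupted row can determine the leading singular vector of a matrix. Most methods that guard against this rely on structure in the clean data. Outlier Pursuit~\cite{XCS} assumes incoherence, and the nearly linear time algorithm of~\cite{DKPP} assumes that the clean rows are drawn from a well-behaved distribution. Our starting point is the paper of Tiruvan~\cite{Tir}, which places its assumptions on row norms. Corrupted rows must be a minority and must be much longer than clean rows, and each clean row must be longer than the noise. They are then removed by thresholding the row norms of a random sketch. That paper lists corrupted rows of ordinary length as a limitation of the method.

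\medskip
\noindent Without assumptions, the natural benchmark is $\OPT_{k,z}(A)$, the least squared Frobenius error of a rank-$k$ approximation to all but $z$ rows of $A$. It can be computed in time $m^{O(n^2)}$~\cite{SFGP}. See~\cite{DFPS} for parameterized algorithms and~\cite{Szo} for a posteriori certificates. Deshpande and Pratap~\cite{DP} approximate it when the clean rows carry a guaranteed share of the total residual. The closest work to ours is that of Bhaskara and Kumar~\cite{BK}, whose polynomial-time guarantees for arbitrary inputs are the best we know of. They reach error $(1+\varepsilon)\OPT_{k,z}$ with rank $r$ and $s$ discarded rows in two regimes:
\[
s=(1+\varepsilon')z,\quad r=O\Bigl(\frac{k}{\varepsilon^6}\Bigl(\log\frac mz+\frac1{\varepsilon'}\Bigr)\Bigr),
\qquad\text{or}\qquad
\frac sz=\frac rk=\log\frac{\|A\|_F^2}{\varepsilon\,\OPT_{k,z}} .
\]
In the first regime their subspace is spanned by input rows, which ours need not be. They ask whether the dependence on $\varepsilon,\varepsilon'$ can be improved. They also show, under a small set expansion assumption, that for each constant $r/k$ the problem is hard once $s/z$ is close enough to $1$.

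\medskip
\noindent A related line of work concerns clean rows lying in a subspace. Hardt and Moitra~\cite{HM} found a threshold for recovering that subspace under a general position condition, and Lerman and Zhang~\cite{LZ} show that Tyler's estimator attains it under a weaker one. Gao et al.~\cite{GSSV} approach subspace recovery through confidence ellipsoids of nearly minimal volume. When $\OPT_{k,z}=0$, the trade-off in our abstract follows from a standard argument: minimize the submodular function $S\mapsto\rank(A_S)/(r+1)+(m-|S|)/s$. The connection with submodular minimization appears in~\cite{HM}. This argument says nothing once the rows are perturbed.

\medskip
\noindent We show that the same trade-off holds for every matrix, with approximation factor $1$ (Theorem~\ref{thm:main}). In the model of~\cite{Tir}, where clean rows have noise of norm at most $\delta$, this recovers $B$ on the retained clean rows with error $\|B-B_k\|_F+2\delta\sqrt m$. No norm gap, signal-to-noise condition or clean majority is assumed. Appendix~\ref{app:compare} compares this with the main theorem of~\cite{Tir}. Theorem~\ref{thm:sketch} gives the sketched version, and Theorem~\ref{thm:hard} shows that the trade-off is optimal for constant ratios $r/k$ and $s/z$.

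\medskip
\noindent Our algorithm still discards the longest rows, but it learns the norm in which length is measured. Each round takes the $s$ rows that are longest with respect to an ellipsoid and stretches the ellipsoid along them. Several ingredients are borrowed. Dividing each row by its current length is the idea of Tyler's estimator~\cite{Tyl} and of Forster's transform~\cite{For}. Removing outliers by ellipsoidal norms appears in~\cite{DV}. Keeping only $r$ long axes is the update of Frequent Directions~\cite{Lib}, in a regularized form like that of~\cite{LCZLZ}. Our potential $\psi$ is adapted from a spectral function in Nikolov's work on subdeterminants~\cite{Nik}. The new step is the dichotomy of Lemma~\ref{lem:detect}: either the $s$ longest rows are already a good set to discard, or $\psi$ grows more slowly than the ellipsoid does.

\subsection*{Notation}
We write $a_i\in\R^n$ for the $i$-th row of $A$, viewed as a column vector, and $A_S$ for the submatrix with rows in $S\subseteq[m]$. For an integer $k$, $M_k$ is a best rank-$k$ approximation of $M$, and $\tail_k(M)=\|M-M_k\|_F^2$. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. The semidefinite order is $\preceq$, and $P_U$ is the orthogonal projector onto a subspace $U$.

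\section{Preliminaries}

Fix integers $1\le r<n$ and $1\le s<m$. (For larger values, zero error is trivial.) Put
\[
\OPT_{k,z}(A)=\min_{|O|\le z}\tail_k(A_{[m]\setminus O}),
\qquad
\cost(R)=\tail_r(A_{[m]\setminus R}).
\]
By the Eckart--Young theorem, $\tail_k(M)$ is the least sum of squared distances from the rows of $M$ to a $k$-dimensional subspace. Given $\eta\in(0,1/2]$, call a pair of integers $(k,z)$ with $0\le k\le r$ and $z\ge0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\frac zs\le(1-\eta)\,\frac{q}{r+1},\qquad\text{where } q=r+1-k .
\end{equation}
If $k/(r+1)+z/s<1$, then $z(r+1)\le sq-1$, so $(k,z)$ is admissible for $\eta=1/(s(r+1))$.

\paragraph{The Corruption Model}
In statements about recovery, $A=B+N$, and there is an unknown set $\Sc$ of at least $m-z$ rows with $\|N_{i,:}\|_2\le\delta$ for $i\in\Sc$. Nothing else is assumed about $B$ or $N$.

\paragraph{Ellipsoids with $r$ Long Axes}
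Let
\[
\mathcal K=\{\lambda I+E:\ \lambda>0,\ E\succeq0,\ \rank E\le r\}\subset\R^{n\times n}.
\]
For $K\in\mathcal K$ the number $\lambda=\lambda(K)$ is both the smallest and the $(r+1)$-st largest eigenvalue. Let $D(K)$ be the product of the $r+1$ largest eigenvalues. For $v\in\R^n$ define the \emph{insertion} $K\oplus v\in\mathcal K$ as follows: form $K+vv^\top$, and raise every eigenvalue below the $(r+1)$-st largest to that value.

\paragraph{Model of Computation}
We count exact arithmetic operations and charge singular value decompositions at their usual cost. Appendix~\ref{app:bits} treats finite precision.

\section{Growth of the Ellipsoid}

For a symmetric matrix $G$ and $K\in\mathcal K$, define
\[
c(G,K)=\tr(GK)-(n-r-1)\lambda(K).
\]

\begin{lemma}[One Insertion]\label{lem:insert}
Let $K\in\mathcal K$, $K'=K\oplus v$ and $\sigma=v^\top K^{-1}v$. Then
\begin{enumerate}
\item[(a)] $D(K')=(1+\sigma)D(K)$;
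\item[(b)] $K\preceq K'\preceq(1+\sigma)K$;
\item[(c)] $\|K'\|\le\|K\|+\|v\|_2^2$;
\item[(d)] $c(G,K')\le c(G,K)+v^\top Gv$ whenever $0\preceq G\preceq I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $K=\lambda I+E$, $K^+=K+vv^\top$ and $\lambda'=\lambda(K')$. Choose a subspace $U$ of dimension $r+1$ that contains $v$ and the range of $E$. Both $K$ and $K^+$ preserve $U$, are at least $\lambda I$ on $U$, and equal $\lambda I$ on $U^\perp$. Their $r+1$ largest eigenvalues are therefore their eigenvalues on $U$, and
\[
K'=K^++(\lambda'-\lambda)P_{U^\perp},\qquad\lambda'\ge\lambda .
\]
Part (a) is the matrix determinant lemma on $U$. Since $vv^\top\preceq\sigma K$, we have $K\preceq K^+\preceq(1+\sigma)K$, which is (b) on $U$. Comparing $(r+1)$-st eigenvalues gives $\lambda'\le(1+\sigma)\lambda$, which is (b) on $U^\perp$. Part (c) holds because $\|K'\|=\|K^+\|$. Finally,
\[
c(G,K')-c(G,K)=v^\top Gv+(\lambda'-\lambda)\bigl(\tr(GP_{U^\perp})-(n-r-1)\bigr),
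\]
and $\tr(GP_{U^\perp})\le\dim U^\perp=n-r-1$. This proves (d).
\end{proof}

We next measure the size of $K$ away from a fixed subspace $V$ of dimension $k\le r$. This subspace is used only in the analysis. Recall that $q=r+1-k$. Let $\mathcal G$ be the set of symmetric matrices that vanish on $V$ and whose eigenvalues on $V^\perp$ satisfy
\[
0<g_1\le\dots\le g_{q-1}\le g_q=\dots=g_{n-k}=1 .
\]
Define
\[
\psi(K)=\inf_{G\in\mathcal G}\ \frac{c(G,K)}{q\,(g_1\cdots g_q)^{1/q}} .
\]
When $r=k$ the set $\mathcal G$ consists of $P_{V^\perp}$ alone, a useful case to keep in mind.

\begin{lemma}[The Potential]\label{lem:psi}
We have $\psi(I)\le1$, and $\psi(K)\ge\lambda(K)$ for all $K\in\mathcal K$. The infimum defining $\psi(K)$ is attained at some $G\in\mathcal G$ that satisfies
\[
G\preceq\mu K^{-1},\qquad\text{where }\mu=c(G,K)/q>0 .
\]
\end{lemma}

\begin{proof}
Write $K=\lambda I+E$. Since $n-k-q=n-r-1$, every $G\in\mathcal G$ has
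\begin{equation}\label{eq:c}
c(G,K)=\tr(GE)+\lambda(g_1+\dots+g_q).
\end{equation}
Taking $G=P_{V^\perp}$ gives $\psi(I)\le1$. The inequality of arithmetic and geometric means gives $\psi(K)\ge\lambda$.

Let $w_1,\dots,w_{n-k}$ be an orthonormal basis of $V^\perp$ that diagonalizes the compression of $E$ to $V^\perp$, with eigenvalues $e_1\ge e_2\ge\dots\ge0$. Put $y_j=\lambda+e_j$ and $Y=\lambda+\sum_{j\ge q}e_j$, so that $Y\ge y_q>0$. The trace of a product of two symmetric matrices is at least the sum of products of their eigenvalues taken in opposite orders. Hence \eqref{eq:c} gives
\[
c(G,K)\ge f(g):=Y+\sum_{j<q}g_jy_j .
\]
Conversely, every $g\in(0,1]^{q-1}$, sorted or not, defines a matrix
\[
G_g=\sum_{j<q}g_jw_jw_j^\top+\sum_{j\ge q}w_jw_j^\top\in\mathcal G
\qquad\text{with}\qquad c(G_g,K)=f(g).
\]
Thus $\psi(K)$ is the infimum of $f(g)/(q\prod_{j<q}g_j^{1/q})$ over $(0,1]^{q-1}$. This ratio tends to infinity as $\min_jg_j\to0$, so it has a minimizer $g$. Take $G=G_g$ and $\mu=f(g)/q$.

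The derivative of the logarithm of the ratio with respect to $g_j$ is $y_j/(q\mu)-1/(qg_j)$. At the minimizer it is at most zero, and it is zero if $g_j<1$. So $g_jy_j\le\mu$ for all $j<q$, with equality when $g_j<1$. We claim that also $y_q\le\mu$. If $g_j=1$ for some $j<q$, then $y_q\le y_j\le\mu$. Otherwise $Y=q\mu-(q-1)\mu=\mu$, and $y_q\le Y$. It follows that $G\preceq\mu\sum_jy_j^{-1}w_jw_j^\top$. To finish, note that for every $x\in\R^n$,
\[
\sum_j\frac{(w_j^\top x)^2}{y_j}
=\max_{v\in V^\perp}\bigl(2x^\top v-v^\top Kv\bigr)
\le\max_{v\in\R^n}\bigl(2x^\top v-v^\top Kv\bigr)
=x^\top K^{-1}x .\qedhere
\]
\end{proof}

\section{Outlier Detection Guarantee}

\begin{algorithm}[H]
\caption{Row-Wise Outlier Removal in a Learned Norm}\label{alg:main}
\textbf{Input}: matrix $A$, rank $r$, number $s$ of rows to discard, $\eta\in(0,1/2]$, $\xi\in(0,1]$.

\textbf{Output}: a set $S$ of $m-s$ retained rows and a matrix $\widetilde B$ of rank at most $r$.

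\medskip
1. \textbf{Initialization.} Set $K_0=I$, $\Lambda=2(r+1)m/\xi$ and $T=\lfloor2(r+1)\eta^{-2}\ln\Lambda\rfloor+1$.

\medskip
2. \textbf{Candidate Sets.} For $t=0,\dots,T-1$:

\quad a. Compute the scores $\ell_i=a_i^\top K_t^{-1}a_i$ for $i\in[m]$.

\quad b. Let $R_t$ be a set of $s$ rows with the largest scores, and let $\tau_t=\min_{i\in R_t}\ell_i$.

\quad c. If $\tau_t=0$, go to Step 3.

\quad d. Obtain $K_{t+1}$ from $K_t$ by inserting $v_i=\sqrt{\eta/(s\ell_i)}\;a_i$ for each $i\in R_t$, in any order.

\medskip
3. \textbf{Low-Rank Approximation.} Let $R$ be a candidate $R_t$ of least cost, and let $S=[m]\setminus R$. Let $\widetilde B$ equal $(A_S)_r$ on the rows in $S$ and zero on the rows in $R$.
\end{algorithm}

\subsection*{Implementation Notes}
\textbf{Cost}: Store $K_t$ as a scalar and an $n\times r$ factor. An insertion takes place in a subspace of dimension $r+1$ and costs $O(nr^2)$. A round, including the evaluation of $\cost(R_t)$, costs $O(mn^2+snr^2)$.

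\noindent\textbf{Scores}: The scores are not recomputed during Step 2d, and ties may be broken arbitrarily.

\noindent\textbf{Degenerate Threshold}: If $\tau_t=0$, then all rows outside $R_t$ are zero, so $\cost(R_t)=0$.

\begin{lemma}[Detection or Slow Growth]\label{lem:detect}
Let $V$ be a subspace of dimension $k\le r$, with potential $\psi$, and let $O\subseteq[m]$ have at most $z$ elements. In every round with $\tau_t>0$ we have
\begin{equation}\label{eq:D}
D(K_{t+1})\ge(1+\eta)D(K_t),
\end{equation}
and at least one of the following holds:
\[
\text{\rm(i)}\ \ \cost(R_t)\le\sum_{i\notin O}\dist(a_i,V)^2,
\qquad\qquad
\text{\rm(ii)}\ \ \psi(K_{t+1})\le\Bigl(1+\frac{\eta z}{sq}\Bigr)\psi(K_t).
\]
\end{lemma}

\begin{proof}
\textbf{Growth of the Determinant.}
Let $K^{(j)}$ be the matrix after $j$ insertions of the round, and put $d_j=D(K^{(j)})/D(K_t)$. Parts (a) and (b) of Lemma~\ref{lem:insert} give $K^{(j)}\preceq d_jK_t$. The next inserted vector $v_i$ has $v_i^\top K_t^{-1}v_i=\eta/s$, so $v_i^\top(K^{(j)})^{-1}v_i\ge\eta/(sd_j)$. By part (a), $d_{j+1}\ge d_j+\eta/s$. Hence $d_s\ge1+\eta$, which is \eqref{eq:D}.

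\medskip
\noindent\textbf{The Two Cases.}
Take $G$ and $\mu$ from Lemma~\ref{lem:psi}, applied to $K_t$. Put $x_i=a_i^\top Ga_i$, so that $0\le x_i\le\mu\ell_i$ for every row. For $i\in R_t$ put
\[
\theta_i=\frac{x_i}{\mu\ell_i}\in[0,1],\qquad\text{and let}\qquad\Theta=\sum_{i\in R_t}\theta_i .
\]

\noindent\textbf{If $\Theta\le z$, the Potential Grows Slowly.}
By Lemma~\ref{lem:insert}(d) and $c(G,K_t)=q\mu$,
\[
c(G,K_{t+1})\le c(G,K_t)+\sum_{i\in R_t}\frac{\eta x_i}{s\ell_i}
=\Bigl(1+\frac{\eta\Theta}{sq}\Bigr)c(G,K_t).
\]
The matrix $G$ attains $\psi(K_t)$ and competes in the infimum for $\psi(K_{t+1})$. This gives (ii).

\medskip
\noindent\textbf{If $\Theta>z$, the Candidate Is Good.}
Rows in $R_t$ have $x_i\ge\theta_i\mu\tau_t$, and rows outside $R_t$ have $x_i\le\mu\tau_t$. Using $\theta_i\le1$ and $\Theta>|O|$,
\[
\sum_{i\in R_t\setminus O}x_i
\ \ge\ \mu\tau_t\bigl(\Theta-|R_t\cap O|\bigr)
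\ \ge\ \mu\tau_t\,|O\setminus R_t|
\ \ge\ \sum_{i\in O\setminus R_t}x_i .
\]
Adding the terms with $i\notin R_t\cup O$ to both sides yields $\sum_{i\notin R_t}x_i\le\sum_{i\notin O}x_i$. Let $V'$ be the orthogonal complement of the eigenspace of $G$ for the eigenvalue $1$. Then $\dim V'\le k+q-1=r$ and $P_{V'^\perp}\preceq G\preceq P_{V^\perp}$. Therefore
\[
\cost(R_t)\le\sum_{i\notin R_t}\dist(a_i,V')^2\le\sum_{i\notin R_t}x_i\le\sum_{i\notin O}x_i\le\sum_{i\notin O}\dist(a_i,V)^2 .\qedhere
\]
\end{proof}

\section{Main Theorem: Robust Approximation without a Norm Gap}

\begin{theorem}[Approximation Guarantee]\label{thm:main}
For every $A\in\R^{m\times n}$, Algorithm~\ref{alg:main} runs for $O(r\eta^{-2}\log(rm/\xi))$ rounds, discards $s$ rows, and returns $\widetilde B$ of rank at most $r$. The following hold simultaneously for all admissible pairs $(k,z)$.
\begin{enumerate}
\item[(a)] The error on the retained rows satisfies
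\[
\|(A-\widetilde B)_S\|_F^2\le\max\bigl\{\OPT_{k,z}(A),\ \xi\|A\|_F^2\bigr\}.
\]
\item[(b)] If $A\ne0$ has integer entries and $\xi=\frac12\|A\|_F^{-2r-2}$, then
\[
\|(A-\widetilde B)_S\|_F^2\le\OPT_{k,z}(A).
\]
In particular, for rational $A$ this bound is achieved in polynomial time whenever $k/(r+1)+z/s<1$.
\item[(c)] In the corruption model $A=B+N$,
\[
\|(B-\widetilde B)_{S\cap\Sc}\|_F\le\|B-B_k\|_F+2\delta\sqrt m+\sqrt\xi\,\|A\|_F .
\]
In the setting of (b) the last term can be omitted.
\end{enumerate}
\end{theorem}

\begin{remark}[Choice of Parameters]
The algorithm is not told $k$, $z$ or $\delta$. Table~\ref{tab:par} lists choices that make a given pair with $k,z\ge1$ admissible. The last two lines show that a constant factor of slack reduces the number of rounds to $O(k\log(km/\xi))$.
\end{remark}

\begin{table}[ht]
\centering
\caption{Parameters that compete with $\OPT_{k,z}$}\label{tab:par}
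\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Rank $r$} & \textbf{Discarded rows $s$} & \textbf{Step $\eta$}\\
\midrule
$k$ & $(k+1)z+1$ & $1/(s(r+1))$\\
$\lfloor(1+\varepsilon)k\rfloor$ & $\lceil(1+1/\varepsilon)z\rceil$ & $1/(s(r+1))$\\
$2k$ & $2z$ & $1/(s(r+1))$\\
$\lfloor(1+1/\varepsilon)k\rfloor$ & $\lceil(1+\varepsilon)z\rceil$ & $1/(s(r+1))$\\
$k$ & $2(k+1)z$ & $1/2$\\
$3k$ & $3z$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Choose a $k$-dimensional subspace $V$ and a set $O$ that attain $\OPT_{k,z}(A)$. Suppose that every candidate has cost greater than both $\OPT_{k,z}(A)$ and $\xi\|A\|_F^2$. Then $\tau_t>0$ in all $T$ rounds, and alternative (i) of Lemma~\ref{lem:detect} never holds. Put $b=\eta(1-\eta)/(r+1)$. By \eqref{eq:adm} we have $\eta z/(sq)\le b$, so alternative (ii) and Lemma~\ref{lem:psi} give
\[
\lambda(K_t)\le\psi(K_t)\le e^{bt}.
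\]
Write $K_t=\lambda(K_t)I+E_t$, and let $U_t$ be the range of $E_t$. Then $\dim U_t\le r$ and $P_{U_t^\perp}\preceq\lambda(K_t)K_t^{-1}$. Each row outside $R_t$ is thus at squared distance at most $\lambda(K_t)\tau_t$ from $U_t$, and so
\[
\xi\|A\|_F^2<\cost(R_t)\le m\,e^{bt}\tau_t .
\]
This lower bound on $\tau_t$ limits the length of the inserted vectors. By Lemma~\ref{lem:insert}(c),
\[
\|K_{t+1}\|-\|K_t\|\le\sum_{i\in R_t}\frac{\eta\|a_i\|_2^2}{s\ell_i}\le\frac{\eta\|A\|_F^2}{\tau_t}\le\frac{\eta m}{\xi}\,e^{bt}.
\]
Sum over $t<T$, using $e^b-1\ge b$ and $\eta/b\le2(r+1)$:
\[
\|K_T\|\le1+\Lambda(e^{bT}-1)\le\Lambda e^{bT}.
\]
On the other hand, \eqref{eq:D} and $\ln(1+\eta)\ge\eta-\eta^2/2$ give
\[
\|K_T\|\ge D(K_T)^{1/(r+1)}\ge(1+\eta)^{T/(r+1)}\ge e^{bT}\exp\Bigl(\frac{\eta^2T}{2(r+1)}\Bigr)>\Lambda e^{bT},
\]
where the last step is the choice of $T$. This contradiction proves (a).

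(b) If $\rank A_S>r$, then $A_S$ has a square submatrix of order $r+1$ whose determinant is a nonzero integer. Its singular values are at most $\|A\|_F$, so the smallest is at least $\|A\|_F^{-r}$. Hence $\cost(R)$ is either zero or at least $\|A\|_F^{-2r}>\xi\|A\|_F^2$, and the bound follows from (a). For rational $A$, clear denominators and take $\eta=1/(s(r+1))$. Then $T$ is polynomial in the length of the input.

(c) Discarding the corrupted rows and using $B_k$ on the others shows that
\[
\OPT_{k,z}(A)^{1/2}\le\|(A-B_k)_{\Sc}\|_F\le\|B-B_k\|_F+\delta\sqrt m .
\]
Also $\|(B-\widetilde B)_{S\cap\Sc}\|_F\le\|(A-\widetilde B)_S\|_F+\delta\sqrt m$. Now apply (a) or (b).
\end{proof}

\subsection*{Detection from a Sketch}
As in~\cite{Tir}, the rows to discard can be chosen after a single pass that computes a random projection.

\begin{theorem}[One-Pass Detection]\label{thm:sketch}
Let $\varepsilon,\delta'\in(0,1)$. Let $\Psi\in\R^{n\times d}$ have independent $\mathcal N(0,1/d)$ entries, where $d=\lceil Cr\varepsilon^{-3}\log(m/\delta')\rceil$ and $C$ is a large absolute constant. Run Algorithm~\ref{alg:main} on $A\Psi$, and let $S$ be the retained set. For each admissible $(k,z)$, with probability at least $1-\delta'$,
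\[
\tail_r(A_S)\le(1+\varepsilon)\max\bigl\{\OPT_{k,z}(A),\ \xi\|A\|_F^2\bigr\}.
\]
Finding $S$ takes $O\bigl(d\,(\mathrm{nnz}(A)+n)+Tm(d^2+dr^2)\bigr)$ operations, where $\mathrm{nnz}(A)$ counts nonzero entries.
\end{theorem}

The proof is in Appendix~\ref{app:sketch}. Any relative-error algorithm for ordinary low-rank approximation can then be applied to $A_S$.

\section{Optimality of the Trade-Off}

Let $c_1,c_2\ge1$ be constants and let $k,z\ge1$. If $1/c_1+1/c_2\le1$, then Theorem~\ref{thm:main}(b) applies with $r=\lfloor c_1k\rfloor$ and $s=\lceil c_2z\rceil$, because $r+1>c_1k$. All remaining pairs are hard under the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer~\cite{RS}.

\begin{theorem}[Matching Hardness]\label{thm:hard}
Assume SSEH, and let $c_1,c_2\ge1$ satisfy $1/c_1+1/c_2>1$. Given an integer matrix $A$ and integers $k,z$, it is NP-hard to distinguish
\[
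\OPT_{k,z}(A)=0\qquad\text{from}\qquad\OPT_{\lfloor c_1k\rfloor,\lceil c_2z\rceil}(A)>0 .
\]
This remains true when $z\le\alpha m$, for any fixed $\alpha>0$.
\end{theorem}

We use SSEH only through the following result. The \emph{density} of a subset of a finite set is the fraction of elements that it contains.

\begin{fact}[{Manurangsi~\cite[Lemma 4]{Man}}]\label{fact:man}
Assume SSEH. For every $\varepsilon>0$ it is NP-hard to distinguish the following two cases for a hypergraph.
\begin{itemize}
\item Yes: the vertices can be split into halves $H_0,H_1$, each of which wholly contains at least a $1/2-\varepsilon$ fraction of the hyperedges.
\item No: every set of at most half of the vertices wholly contains at most an $\varepsilon$ fraction of the hyperedges.
\end{itemize}
\end{fact}

The even split in this statement corresponds to $c_1=c_2=2$. We reach the rest of the curve by taking products. For a symmetric relation $\sim$ on a finite set $X$, let $\Gamma(P)$ be the set of elements related to some element of $P$. Call the relation \emph{$\rho$-dispersing} if $\Gamma(P)$ has density at least $1-\rho$ whenever $P$ has density greater than $\rho$. Two tuples in $X^h$ are related if they are related in every coordinate.

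\begin{lemma}[Products]\label{lem:product}
If $\sim$ is $\rho$-dispersing on $X$, then it is $3\rho$-dispersing on $X^2$.
\end{lemma}

\begin{proof}
Let $P\subseteq X^2$ have density greater than $3\rho$, and put $P_y=\{x:(x,y)\in P\}$. The set $U$ of those $y$ for which $P_y$ has density greater than $\rho$ has density greater than $2\rho$. For each $y\in U$, at most a $\rho$ fraction of $X$ lies outside $\Gamma(P_y)$. By Markov's inequality, for at least a $1-2\rho$ fraction of $x'\in X$, the set $U_{x'}=\{y\in U:x'\in\Gamma(P_y)\}$ contains at least half of $U$. For these $x'$ the set $\Gamma(U_{x'})$ has density at least $1-\rho$, and $\{x'\}\times\Gamma(U_{x'})\subseteq\Gamma(P)$. So $\Gamma(P)$ has density at least $(1-2\rho)(1-\rho)\ge1-3\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\textbf{Construction.}
Choose a dyadic rational $\beta$ with $1-1/c_2<\beta<1/c_1$, and a power of two $h$ such that $2^h\beta$ is an integer. Choose a rational $\varepsilon>0$ so small that, with $\rho=h^2\varepsilon$,
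\begin{equation}\label{eq:small}
c_1(\beta+2h\varepsilon)<1-\rho,\qquad c_2(1-\beta+2h\varepsilon)<1-3\rho .
\end{equation}
Take an instance of Fact~\ref{fact:man}, and let $\mathcal E$ be its set of (nonempty) hyperedges. Relate two hyperedges if they intersect. Let $X=\mathcal E^h$, and identify $X$ with $\{1,\dots,n\}$.

As in~\cite{HM}, we encode incidence by the supports of vectors. Put $L=\lceil n/\rho\rceil$. For each $y\in X$ and $u\in\{1,\dots,L\}$, the matrix $A$ has a row whose entry in column $x\in X$ is $u^{x-1}$ if $x\sim y$, and $0$ otherwise. Thus $m=nL$ and $\rho m\ge n^2\ge1$, and $A$ has polynomial size. By the Vandermonde determinant, any $n$ of the rows belonging to $y$ span the coordinate subspace on $\Gamma(\{y\})$. Set
\[
k=\lfloor(\beta+2h\varepsilon)n\rfloor,\qquad z=\lfloor(1-\beta+2h\varepsilon)m\rfloor .
\]

\noindent\textbf{The Yes Case.}
For $\omega\in\{0,1\}^h$, let $X_\omega$ consist of the tuples whose $j$-th hyperedge lies in $H_{\omega_j}$ for all $j$. These sets are disjoint, elements of different sets are unrelated, and each set has density at least $2^{-h}(1-2h\varepsilon)$. Let $Q$ be the union of $2^h\beta$ of them. Then $Q$ has density at least $\beta-2h\varepsilon$. The set $\Gamma(Q)$ misses all the other $X_\omega$, so it has density at most $\beta+2h\varepsilon$. The coordinate subspace on $\Gamma(Q)$ therefore has dimension at most $k$ and contains all but at most $z$ rows.

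\medskip
\noindent\textbf{The No Case.}
If $P\subseteq\mathcal E$ has density greater than $\varepsilon$, its hyperedges cover more than half of the vertices. The hyperedges outside $\Gamma(P)$ lie within the uncovered vertices, so they have density at most $\varepsilon$. Hence the relation is $\varepsilon$-dispersing on $\mathcal E$. Applying Lemma~\ref{lem:product} $\log_2h$ times, and using $3^{\log_2h}\le h^2$, shows that it is $\rho$-dispersing on $X$.

Let $V$ be a subspace of dimension at most $c_1k$, which is less than $(1-\rho)n$ by \eqref{eq:small}. Let $Q$ be the set of $y$ that have at least $n$ of their rows in $V$. Then $V$ contains the coordinate subspace on $\Gamma(Q)$, so $Q$ has density at most $\rho$. Thus $V$ contains at most $\rho m+n^2\le2\rho m$ rows. By \eqref{eq:small}, $\lceil c_2z\rceil<(1-3\rho)m+1\le(1-2\rho)m$. So more than $\lceil c_2z\rceil$ rows lie outside $V$.

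Finally, appending zero rows changes neither optimum and ensures that $z\le\alpha m$.
\end{proof}

\section{Conclusion and Future Directions}

\subsection{Summary of Contributions}
Discarding the longest rows works on arbitrary inputs once length is measured in a suitable norm, and a polynomial number of rounds finds such a norm. Under SSEH this settles the complexity of the problem for constant relaxations $c_1$ of the rank and $c_2$ of the number of outliers. If $1/c_1+1/c_2\le1$, the optimal error can be matched in polynomial time. Otherwise it is NP-hard to come within any factor of it.

\subsection{Limitations}
\begin{enumerate}
\item \textbf{Rank Exactly $k$}: The guarantee then needs $s>(k+1)z$, so it is informative only when $z/m<1/(k+1)$. Theorem~\ref{thm:hard} rules out a constant in place of $k+1$, but it does not determine the right growth in $k$.
\item \textbf{Identity of the Discarded Rows}: The $s$ discarded rows may include clean ones, and corrupted rows that fit well may be kept.
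\item \textbf{Running Time}: The number of rounds depends on $\log(1/\xi)$. We leave a strongly polynomial version open. We have not tested the method experimentally.
\end{enumerate}

\appendix
\section{Additional Derivations}

\subsection{Proof of Theorem~\ref{thm:sketch}}\label{app:sketch}
The argument follows the method of Kerber and Raghvendra~\cite{KR}, who embed the spans of all small subsets of the input. We use two published facts.
\begin{itemize}
\item \emph{Row selection}~\cite{BDM}. For $\varepsilon_0\in(0,1)$ there is $p=O(r/\varepsilon_0)$ such that every matrix $M$ has a set $J$ of at most $p$ rows and a matrix $Z$ of rank at most $r$ with $\|M-ZM_J\|_F^2\le(1+\varepsilon_0)\tail_r(M)$.
\item \emph{Subspace embedding}~\cite[Section 2.1]{Woo}. If $d\ge C_0\varepsilon_0^{-2}(p+1+\log(1/\delta_0))$ for an absolute constant $C_0$, then with probability at least $1-\delta_0$ the map $x\mapsto\Psi^\top x$ preserves all squared norms within a factor $1\pm\varepsilon_0$ on a fixed subspace of dimension at most $p+1$.
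\end{itemize}
Put $\varepsilon_0=\varepsilon/8$, and let $V$ and $O$ attain $\OPT_{k,z}(A)$. Apply the second fact to every span of at most $p+1$ rows of $A$, and to the span of each vector $P_{V^\perp}a_i$. There are at most $m^{p+1}+m$ such subspaces. For our choice of $d$, all of them are embedded with probability at least $1-\delta'$. Assume this event.

The subspace $\Psi^\top V$ and the set $O$ show that $\OPT_{k,z}(A\Psi)\le(1+\varepsilon_0)\OPT_{k,z}(A)$. Also $\|A\Psi\|_F^2\le(1+\varepsilon_0)\|A\|_F^2$. Apply row selection to $A_S\Psi$, obtaining $J\subseteq S$ and $Z$. Each row of $A_S-ZA_J$ lies in the span of at most $p+1$ rows of $A$. Hence
\[
\tail_r(A_S)\le\|A_S-ZA_J\|_F^2\le\frac{\|(A_S-ZA_J)\Psi\|_F^2}{1-\varepsilon_0}\le\frac{1+\varepsilon_0}{1-\varepsilon_0}\tail_r(A_S\Psi).
\]
Theorem~\ref{thm:main}(a) for $A\Psi$ and the inequality $(1+\varepsilon_0)^2/(1-\varepsilon_0)\le1+\varepsilon$ give the error bound. The operation count is that of forming $A\Psi$ and running $T$ rounds in dimension $d$.\qed

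\subsection{Finite Precision}\label{app:bits}
Put $\zeta=\eta^2/(12(r+1))$. Suppose that the exact result $K=\lambda I+E$ of each round is replaced by some $\widehat K=\widehat\lambda I+\widehat E\in\mathcal K$ with
\[
\|\widehat E-E\|_*+(r+1)|\widehat\lambda-\lambda|\le\zeta\lambda .
\]
Then $(1-\zeta)K\preceq\widehat K\preceq(1+\zeta)K$. By \eqref{eq:c}, $c(G,\widehat K)\le c(G,K)+\zeta\lambda\le(1+\zeta)c(G,K)$ for all $G\in\mathcal G$, so $\psi(\widehat K)\le(1+\zeta)\psi(K)$. If the first $T'$ candidates all fail, the proof of Theorem~\ref{thm:main}(a) now gives
\[
(1-\zeta)^{T'}(1+\eta)^{T'/(r+1)}\le\|K_{T'}\|\le(1+\zeta)^{T'}\Lambda e^{bT'}.
\]
Since $\ln\frac{1+\zeta}{1-\zeta}\le3\zeta=\eta^2/(4(r+1))$, this is impossible for $T'=2T$.

By Lemma~\ref{lem:insert}(b), the exact result of round $t$ lies between $K_t$ and $e^\eta K_t$. All eigenvalues therefore stay within $e^{\pm O(T)}$, and we may store $\widehat\lambda$ and an $n\times r$ factor of $\widehat E$ as rationals of polynomial length. The scores and the matrices $v_iv_i^\top$ are then rational. The map $K+vv^\top\mapsto K\oplus v$ is $(1+\sqrt n)$-Lipschitz in Frobenius norm, so polynomially many bits in the eigenvalue computations suffice for the $s$ insertions of a round.

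Finally, take $A$ and $\xi$ as in Theorem~\ref{thm:main}(b), and let $\varepsilon\in(0,1)$. Some candidate has cost at most $\OPT_{k,z}(A)$, and every nonzero cost is at least $\|A\|_F^{-2r}$. Computing the costs to additive error $\frac\varepsilon2\|A\|_F^{-2r}$ thus selects a set $R$ with $\cost(R)\le(1+\varepsilon)\OPT_{k,z}(A)$. The bit complexity is polynomial in the input length and $\log(1/\varepsilon)$. In particular, the distinguishing problem of Theorem~\ref{thm:hard} is solvable in polynomial time on a Turing machine when $1/c_1+1/c_2\le1$.

\subsection{Comparison with the Norm-Gap Theorem}\label{app:compare}
Theorem 4.1 of~\cite{Tir} bounds $\|B-\widetilde B\|_F$, taken over all rows, by $(1+\varepsilon)\|B-B_k\|_F$ plus an additive term whose stated value does not depend on $m$. Two changes to that statement are necessary, even under a norm gap, and they explain the form of Theorem~\ref{thm:main}(c). Let $u$ be a unit vector. Let every clean row of $A$ equal $u$, and let each of the $z=\alpha m$ corrupted rows be a large multiple of $u$.
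\begin{enumerate}
\item The rank-one matrix $B$ may have all its corrupted rows equal to $u$, or all equal to $-u$. Any estimate errs by at least $\sqrt z$ on those rows in one of the two cases. So the error must be measured on clean rows.
\item All rows of $B$ may equal $(1+\delta)u$, or all may equal $(1-\delta)u$. On any $m'$ clean rows, any estimate errs by at least $\delta\sqrt{m'}$ in one of the two cases. So a noise term of order $\delta\sqrt m$ is unavoidable when a constant fraction of the rows is clean and retained.
\end{enumerate}
With these changes, the norm-gap statement corresponds to the case $z=0$. Once a filter has removed every corrupted row, no further rows need be discarded. The truncated SVD attains $\OPT_{k,0}$ of the filtered matrix, and the proof of part (c) gives error $\|B-B_k\|_F+2\delta\sqrt m$ at rank $k$. More generally, Theorem~\ref{thm:main} can be applied after any filter, with $z$ equal to the number of corrupted rows that the filter missed.

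\end{document}
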